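# A SHORT PROOF OF THE SEMI-LOCAL CONVERGENCE OF A ROBUST MODIFIED NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George gave a semi-local convergence theorem, under Lipschitz and center Lipschitz conditions, for the real iteration $x_{n+1}=x_n-F(x_n)/(F'(x_n)+\alpha_nF(x_n))$. We give a short, self-contained proof of it. The iterates are trapped in nested intervals whose endpoints the method cannot exchange. Only one of the original restrictions on the $\alpha_n$ is used, and their signs are arbitrary. If $\alpha_nF(x_n)F'(x_n)\ge0$ at each step, the same argument shows that, under the original hypotheses on $F$ and $x_0$, it suffices that the $\alpha_n$ be bounded, whatever the ratio of the two Lipschitz constants.

2020 *Mathematics Subject Classification*: 65H05.

*Key words and phrases*: modified Newton's method, center Lipschitz condition, semi-local convergence, two-cycles.

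**1. Introduction.** Let $F:I\subset\mathbb R\to\mathbb R$ be continuously differentiable, and suppose that we seek a solution $x^*$ of

$$F(x)=0. \tag{1.1}$$

Newton's step is unreliable where $F'$ is small. Wang and Wu [9] studied the following remedy.

ALGORITHM 1.1. Given $x_0\in I$, set

$$x_{n+1}=x_n-\bigl(F'(x_n)+\alpha_nF(x_n)\bigr)^{-1}F(x_n),\qquad |\alpha_n|\le\alpha<\infty .$$

The two terms of the denominator do not cancel if the parameters obey the *sign rule*

$$\alpha_nF(x_n)F'(x_n)\ge0\quad\text{at each step}. \tag{1.2}$$

We assume this rule only where we say so.

The analysis in [9] rests on the Kantorovich condition [7]. Argyros and George [1, Theorems 2.6 and 2.7] stated a version based on the criterion of Argyros and Hilout [2], which also involves the center Lipschitz constant. Their proof renews, at every step, bounds on the inverse derivative, the Newton correction and the Kantorovich quantity. It then checks that the restriction on $\alpha$ is inherited and that the corrections decay geometrically. This takes several auxiliary conditions, and the first estimate tacitly uses (1.2).

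Here we prove their theorem without propagating any such bounds. We show that two points on opposite sides of the solution can never be sent onto or beyond each other. This follows by adding two inequalities and estimating one divided difference, and convergence is then a matter of nested intervals.

The principle that the absence of two-cycles forces convergence on an interval goes back to Coppel [3]. Kahan [5, 6] applied it to Newton's method, and the comparison of a divided difference with the sum of the derivatives at its endpoints is an idea found in his work; see also Thorlund-Petersen [8]. Those results concern the iteration of a single map, whereas here the map changes with $n$ and no invariant interval is given. The quadratic majorant used below is Kantorovich's; see [4] for a simplified treatment of the case $\alpha_n=0$. No result from these works is needed in our proofs.

Section 2 contains the theorems and their proofs, and Section 3 gives examples.

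**2. Semi-local convergence.** We first recall the setting of [1]. Let $x_0\in I$ with $F'(x_0)\ne0$, and let $\beta,L_0,L>0$ and $\eta\ge0$. The conditions on $F$ are

$$|F'(x_0)^{-1}|\le\beta,\qquad |F'(x_0)^{-1}F(x_0)|\le\eta, \tag{2.1}$$

$$|F'(x)-F'(x_0)|\le L_0|x-x_0|, \tag{2.2}$$

$$|F'(x)-F'(y)|\le L|x-y|. \tag{2.3}$$

Put

$$\delta=\frac{L_0}{L},\qquad h=\beta L\eta,\qquad h_0=\beta L_0\eta,\qquad \lambda=\frac18\Bigl(4\delta+\sqrt{\delta+8\delta^2}+\sqrt\delta\Bigr).$$

The criterion of [2] is $h\le1/(2\lambda)$. It implies $h_0<1$, since $2\lambda>\delta$, and we may then define

$$\mu=\frac{2}{1+\sqrt{1+8\delta}},\qquad 2p=1+\frac{h_0}{2(1-\mu)(1-h_0)},$$

$$I_p=[x_0-2p\eta,\,x_0+2p\eta],\qquad I_0=I\cap\Bigl[x_0-\frac1{\beta L_0},\,x_0+\frac1{\beta L_0}\Bigr].$$

The conditions $(\mathcal C)$ of [1] are formulated in two ranges of $\lambda$. They ask for a number $\xi$ such that either

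$$\lambda\ge1,\qquad \alpha\eta\le\frac h{2\lambda},\qquad 0\le\xi<\min\{2\lambda,1\}, \tag{2.4}$$

or

$$\lambda\le\frac14,\qquad \alpha\eta\le\min\Bigl\{\frac h{2\lambda},\frac1{4\lambda}-1\Bigr\},\qquad 2\sqrt{\lambda(1-\lambda)}\le\xi<\min\{2\lambda,1\}. \tag{2.5}$$

They also include two further inequalities [1, (2.29), (2.30)], which we shall not need. We prove the theorem of [1] in the following stronger form.

THEOREM 2.1. *Suppose that (2.1) holds, (2.2) holds on $I$, (2.3) holds on $I_0$, $h\le1/(2\lambda)$ and $I_p\subseteq I$. Suppose also that either*

(i) *$\lambda\ge1$ and $\alpha\eta\le h/(2\lambda)$, or*

(ii) *the sign rule (1.2) holds.*

*Then the sequence $\{x_n\}$ of Algorithm 1.1 is well defined, stays in $I_p$ and converges to a solution $x^*\in I_p$ of (1.1).*

Theorem 2.6 of [1] draws this conclusion from $(\mathcal C)$ with (2.3) assumed on all of $I$. Theorem 2.7 of [1] does so with $L$ equal to the Lipschitz constant on $I_0$, called $L_1$ there. Both are contained in case (i). Indeed, (2.5) is never satisfied, because $2\sqrt{\lambda(1-\lambda)}<2\lambda$ forces $\lambda>1/2$.

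Case (ii) supplies the range $\lambda<1$ that [1] aimed at. Under the sign rule used in the proof there, the conclusion holds for all $\lambda$ and all $\alpha$, and so it holds however $(\mathcal C)$ is amended.

Both cases follow from the next result.

THEOREM 2.2. *Let $h_0\le1/2$ and $\rho=2\eta/(1+\sqrt{1-2h_0})$. Suppose that $J:=[x_0-\rho,x_0+\rho]\subseteq I$, that (2.1) holds, and that (2.2) and (2.3) hold on $J$. Suppose also that either*

(a) *$L<2L_0$ and $\alpha\le\beta L_0/2$, or*

(b) *$18h_0<5+16\delta$ and the sign rule (1.2) holds.*

*Then the sequence $\{x_n\}$ of Algorithm 1.1 is well defined, stays in $J$ and converges to a solution $x^*\in J$ of (1.1).*

*Proof.* If $F(x_0)=0$, the sequence is constant. Otherwise let $\sigma=\pm1$ be the sign of $-F(x_0)/F'(x_0)$, and put

$$x=x_0+\frac{\sigma t}{\beta L_0},\qquad f(t)=\sigma\beta L_0\frac{F(x)}{F'(x_0)},\qquad d=\sqrt{1-2h_0}<1,\qquad \tau=\beta L_0\rho=1-d .$$

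Then $-h_0\le f(0)<0$. On $[0,\tau]$ we have $|f'(t)-1|\le t$, and $f'$ is Lipschitz with constant $1/\delta$. Integrating $f'(t)\ge1-t$ gives

$$-f(t)\le\tfrac12\bigl((1-t)^2-d^2\bigr), \tag{2.6}$$

and in particular $f(\tau)\ge0$. The algorithm becomes

$$t_0=0,\qquad t_{n+1}=t_n-\frac{f(t_n)}{D_n},\qquad D_n=f'(t_n)+\frac{\sigma\alpha_n}{\beta L_0}f(t_n).$$

Let $\kappa=1/2$ in case (a) and $\kappa=0$ in case (b). If $0\le t_n<\tau$, then $f'(t_n)>0$, so in both cases

$$D_n\ge f'(t_n)-\kappa|f(t_n)|. \tag{2.7}$$

For $y,z\in[0,\tau]$, say that $y$ *reaches* $z$ if

$$|z-y|\,\bigl(f'(y)-\kappa|f(y)|\bigr)\le|f(y)|.$$

In that case $y$ also reaches every point between $y$ and $z$.

CLAIM. *Let $0\le y<z\le\tau$ and $f(y)\le0\le f(z)$. If $y$ reaches $z$, then $z\neq\tau$ and $z$ does not reach $y$.*

Put $s=z-y$ and $u=1-y$. Since $y$ reaches $z$, (2.6) gives

$$su\le sf'(y)\le(1+\kappa s)|f(y)|\le\tfrac12(1+\kappa s)(u^2-d^2). \tag{2.8}$$

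If $z=\tau$, then $s=u-d$ and (2.8) reduces to $1\le\kappa(u+d)$. This is impossible, because $u+d<2$.

Now suppose that $z$ reaches $y$, and put

$$m=\frac{f(z)-f(y)}{s},\qquad M=\frac{f'(y)+f'(z)}2,\qquad v=1-\frac{y+z}2=u-\frac s2>0 .$$

Adding the inequalities $sf'(y)\le-(1+\kappa s)f(y)$ and $sf'(z)\le(1+\kappa s)f(z)$, we obtain

$$2M\le(1+\kappa s)m. \tag{2.9}$$

On the other hand, $m$ is the mean of $f'$ over $[y,z]$, and

$$M\ge v,\qquad m\le2-v,\qquad m\le M+\frac{s}{4\delta}. \tag{2.10}$$

The first two bounds come from $|f'(t)-1|\le t$. For the third, compare $f'$ with $f'(y)$ on the left half of $[y,z]$ and with $f'(z)$ on the right half.

In case (a), (2.8) gives $4s\le(2+s)u\le2u+s$. Thus $s\le2u/3\le2/3$ and $s\le v\le M$. Since $\delta>1/2$, we get $(1+\kappa s)m<\frac43\cdot\frac32M=2M$, contrary to (2.9).

In case (b), (2.9) reads $2M\le m$, so (2.10) gives $v\le2/3$ and $s\ge4\delta v$. By (2.8),

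$$d^2\le u(u-2s)=\Bigl(v+\frac s2\Bigr)\Bigl(v-\frac{3s}2\Bigr)\le v^2-sv\le(1-4\delta)v^2 .$$

Hence $1-4\delta\ge0$ and $1-2h_0\le\frac49(1-4\delta)$, contrary to $18h_0<5+16\delta$. The claim is proved.

If an iterate in $[0,\tau)$ is a zero of $f$, the sequence is constant from then on, so assume that this does not happen. Starting from $[0,\tau]$, we construct nested intervals $[a_n,b_n]$ with $a_n<b_n$ and $f(a_n)\le0\le f(b_n)$ such that

*one endpoint is $t_n<\tau$, and the other endpoint $w_n$ either equals $\tau$ or reaches $t_n$.*

Given such an interval, the claim shows that $t_n$ does not reach $w_n$. By (2.7), $|w_n-t_n|D_n>|f(t_n)|$. So $D_n>0$, and $t_{n+1}$ lies strictly between $t_n$ and $w_n$. By (2.7) again, $t_n$ reaches $t_{n+1}$. Let $t_{n+1}$ replace $a_n$ if $f(t_{n+1})<0$, and $b_n$ otherwise. Then $w_{n+1}$ is $w_n$ or $t_n$, and in both cases the required property persists.

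Let $a_n\uparrow a$ and $b_n\downarrow b$. If $f(t_n)$ changes sign only finitely often, then $\{t_n\}$ is eventually monotone. Otherwise $a_n$ reaches $b_n$ for infinitely many $n$, and $b_n$ reaches $a_n$ for infinitely many $n$. By continuity $a$ and $b$ then reach each other, and the claim forces $a=b$. In either event $t_n$ converges to some $t^*\in[0,\tau]$. Since $\{D_n\}$ is bounded, $f(t^*)=\lim D_n(t_n-t_{n+1})=0$. ∎

It remains to compare the constants.

*Proof of Theorem 2.1.* We may assume $\eta>0$. On $I_0$, condition (2.2) holds with $\min\{L_0,L\}$ in place of $L_0$, and we apply Theorem 2.2 with this constant. Put $h_*=\min\{h_0,h\}$. Besides (a) or (b), it suffices to check that

$$h_0+h_*\le1,\qquad 2p\ge\frac1{1-h_*}. \tag{2.11}$$

Indeed, then $h_*\le1/2$, and

$$\rho=\frac{2\eta}{1+\sqrt{1-2h_*}}\le\frac{\eta}{1-h_*}\le\min\Bigl\{2p\eta,\frac1{\beta L_0}\Bigr\},$$

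so that $J\subseteq I_p\cap I_0$. Note that $\lambda\ge1$ exactly when $\delta\ge1$.

Let $\delta\ge1$, so that $h_*=h$. Then $2\lambda\ge\delta+1$, which gives $h_0+h\le1$. Also $\mu\le1/2$, so $2(1-\mu)=4\delta\mu^2\le\delta$ and

$$2p\ge1+\frac{h}{1-h_0}\ge\frac1{1-h}.$$

This proves (2.11). Both constants in Theorem 2.2 now equal $L$, so (i) implies (a), and (ii) implies (b).

Let $\delta<1$, so that $h_*=h_0$ and (ii) holds. Then $\mu>1/2$, which gives $2p\ge1/(1-h_0)$. Put $r=\sqrt\delta$. From $\sqrt{1+8\delta}\ge1+2\delta$ we get $4\lambda\ge r(1+r)^2$, and hence

$$h_0\le\frac{\delta}{2\lambda}\le\frac{2r}{(1+r)^2}\le\frac{3(1+3r)}{16}<\frac{5+16r^2}{18}.$$

The last two inequalities are equivalent to $(3r-1)^2(r+3)\ge0$ and $128r^2-81r+13>0$, and this quadratic has discriminant $-95$. So (b) holds. Finally, $h_0\le 2r/(1+r)^2\le1/2$ completes (2.11). ∎

REMARK 2.3. (1) For Theorems 2.6 and 2.7 of [1] as printed, only case (a) of Theorem 2.2 and the case $\delta\ge1$ above are needed.

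(2) Theorem 2.8 of [1] is a separate statement. In our notation it assumes (2.1), (2.2) on $I$, (2.3) on $I_0$, $h\le1/2$, $\alpha\le\beta L/2$ and $I^*:=[x_0-2\eta,x_0+2\eta]\subseteq I$. If in addition $I^*\subseteq I_0$, its convergence assertion follows from Theorem 2.2(a) with both constants equal to $L$. We do not claim the rest of that theorem, which fails as printed (Example 3.3).

**3. Numerical examples.** The first example shows that Theorem 2.2 goes beyond the criterion $h\le1/(2\lambda)$. The other two explain the restrictions made above.

EXAMPLE 3.1. Consider the test function $F(x)=x^3-c$ of [1], with $x_0=1$ and $I=[c,2-c]$, and take $c=0.42$. Then $\beta=1/3$, $\eta=0.58/3$, $L_0=7.74$ and $h_0=0.4988$. The criterion fails with the Lipschitz constant of either domain:

| Domain of (2.3) | $L$ | $h$ | $1/(2\lambda)$ |
|---|---|---|---|
| $I$ | 9.480 | 0.611 | 0.602 |
| $I_0$ | 8.326 | 0.537 | 0.535 |

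However, $h_0<1/2$, $L<2L_0$ and $\rho\le2\eta<0.58$. By Theorem 2.2, Algorithm 1.1 converges to $\sqrt[3]{0.42}$ whenever $|\alpha_n|\le1.29$ for all $n$. It also converges for every bounded sequence $\{\alpha_n\}$ obeying (1.2).

EXAMPLE 3.2. For small $\lambda$, the bound on $\alpha$ in (2.5) cannot replace the sign rule. Take $F(x)=x-1$ on $\mathbb R$, with $x_0=0$, $\beta=\eta=L=1$ and $L_0=0.01$. Then $\lambda<1/32$, so $h\le1/(2\lambda)$ and that bound allows $\alpha=1$. But for $\alpha_0=1$ the first denominator is zero.

EXAMPLE 3.3. Let $I=\mathbb R$, $x_0=0$ and $\beta=L_0=1$.

The function $F(x)=x-2-\frac12\max\{x-1,0\}^2$ satisfies the hypotheses of [1, Theorem 2.8] with $\eta=2$ and $L=1/4$, but it has no zero. So an additional condition such as $I^*\subseteq I_0$ is needed.

The function $F(x)=x-x^2/2-3/8$ satisfies those hypotheses with $\eta=3/8$ and $L=1$. Its zeros $1/2$ and $3/2$ both lie in the interval of uniqueness $(-2,2)$ asserted there. The choice $\alpha_0=1/2$ gives $x_1=6/13>\eta$, contrary to [1, (2.42)]. The choice $\alpha_0=-1/2$ gives $|x^*-x_1|=7/38>1/8$, contrary to [1, (2.43)].
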